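\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Gaussian and Non-extensive Diagonal Disorder -- A Local Law for
Arbitrary Hamiltonians and the Poisson Bound on Level Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add to an arbitrary $N\times N$ Hermitian matrix $H_0$ independent diagonal
elements with a fixed Gaussian law, or a fixed Tsallis law of index $1<q<3$. We
prove that the number of levels in any interval $I$ differs from its mean by
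less than $\delta N|I|$, except with probability $2e^{-cN|I|}$, where $c>0$
depends only on $\delta$ and the law. The mean level density is continuous,
uniformly in $N$ and $H_0$. This covers the Anderson model with Gaussian
disorder in every dimension and at every fixed strength. At energies where the
mean density stays bounded below, every limit of the unfolded spectrum has level
counts lying, in convex order, between those of the picket fence and those of
the Poisson process. Its spacing distribution therefore decays at least
exponentially and has second moment at most 2. For $q=2$ the Poisson bound holds
at every finite $N$. For the compactly supported laws, $q<1$, we obtain the
weaker result that large gaps are exponentially unlikely inside the spectrum of
the cubic-lattice model.
\end{abstract}

\section{Introduction}

Tsallis' entropy \cite{tsallis} replaces the Gaussian weight by a family of laws
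labelled by an index $q$. They have power tails for $q>1$ and compact support
for $q<1$. Abul-Magd \cite{abul} applied this entropy to random matrices in
order to describe systems between chaos and order, and found two routes for
$2\times2$ matrices. For $q<1$ the nearest-neighbor spacing (NNS) distribution
moves from Wigner's surmise towards the picket fence. For $q>1$ it moves towards
the Poisson law, but it acquires a power tail, and its second moment passes the
Poisson value 2 and finally diverges. The ensembles with $q>1$ are mixtures of
Gaussian ensembles of different widths \cite{toscano,bertuola}, so the tail is
produced by a level density that fluctuates from sample to sample. Two questions
follow. Can such a fluctuating density arise by itself, on some small energy
scale, in a Hamiltonian that passes from chaos to order? And are the picket
fence and the Poisson law really the two ends of the bridge?

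The standard Hamiltonian for this passage is a fixed matrix $H_0$ plus a random
diagonal, as in the Anderson model \cite{anderson,evers}. In the physical
literature its level density is taken to be self-averaging, and the Poisson
number variance $\Sigma^2(L)=L$ is regarded as the largest possible \cite{ckl}.
Much less has been proved. The mean number of levels in an interval $I$ is at
most $CN|I|$ \cite{wegner}, and on the lattice it is at least $cN|I|$ inside the
spectrum \cite{wegner,hislop}. The factorial moments obey similar upper bounds
\cite{minami,cgk}. None of these estimates says that the count is close to its
mean. The bounded-differences inequality does say so, but only for
$|I|\gg N^{-1/2}$, far above the level spacing. On finer scales such a statement
is called a local law. The known local laws use either localization \cite{gk},
or a self-consistent equation, which is available for mean-field matrices
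\cite{ey} and at weak disorder in finite volume (see \cite{weak}). The situation
is similar for the mean density itself. Its regularity is known for Cauchy
disorder \cite{lloyd} and, for suitable laws, in one dimension \cite{simon}, at
strong disorder \cite{cfs} and in the localized regime \cite{dkm}. To our
knowledge, neither its continuity nor a local law down to the level spacing was
available at all energies and strengths for Gaussian disorder in three
dimensions.

Here we answer both questions for every $H_0$, provided that the diagonal
elements are independent and have a fixed smooth density bounded below by
$c_0\exp(-|v|^b)$ for some $c_0,b>0$. This includes the whole range $1\le q<3$.
Section 2 proves the local law on all scales above $1/N$, together with the
continuity of the mean density (Theorem \ref{local}). No information on the
eigenvectors is used, so localized, critical and extended states are treated
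alike. The idea is to deform the law of the disorder along a complex parameter
on which the level count depends harmonically. Section 3 proves that, for Cauchy
disorder, the count fluctuates most when the disorder commutes with $H_0$
(Theorem \ref{cauchy}). The two results together place every limiting level
statistics between the picket fence and the Poisson process, wherever the mean
density is bounded below (Theorem \ref{limit}). For compactly supported disorder
we prove only an exponential bound on gaps on the cubic lattice (Theorem
\ref{lattice}).

\section{Nonextensive disorder}

We consider the ensemble
\begin{equation}
H=H_0+\diag(V_1,\dots,V_N),  \label{model}
\end{equation}
where $H_0$ is any non-random real symmetric or complex Hermitian matrix, and
the $V_j$ are independent with a density $\rho$ that does not depend on $N$. The
Tsallis densities of width $W>0$ are
\begin{equation}
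\rho_q(v)=Z_q^{-1}\left[1+(q-1)v^2/W^2\right]_+^{-1/(q-1)},\qquad q<3 .
\end{equation}
The law is Gaussian at $q=1$ and Cauchy at $q=2$. We call a density $\rho$
\emph{admissible} if it is of class $C^2$, if $\rho'$ and $\rho''$ are
integrable, and if
\begin{equation}
\rho(v)\ge c_0\exp(-|v|^b)\quad\text{for all }v,\text{ with some }c_0,b>0.
\label{lower}
\end{equation}
Then $\rho$ and $\rho'$ are bounded and $\rho$ vanishes at infinity. The density
$\rho_q$ is admissible for all $1\le q<3$ and all $W$.

Let $\cN(I)$ be the number of levels of $H$ in $I$. For a fixed energy $E$, let
$n(v)$ be the number of negative eigenvalues of $H_0-E+\diag(v)$. Thus
\begin{equation}
\cN([E,E+\varepsilon))=n(V-\varepsilon)-n(V),  \label{shift}
\end{equation}
where $\varepsilon$ is subtracted from every coordinate. By interlacing, $n$ is
non-increasing in $v_j$ and drops by at most one as $v_j$ runs over the line.
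Hence, when the other coordinates are fixed,
\begin{equation}
n(v)=\text{const}+\mathbf 1\{v_j<t\}\quad\text{for some }t\in[-\infty,\infty).
\label{step}
\end{equation}

We write $\|Y\|_p=(\E|Y|^p)^{1/p}$, where $p\ge2$ is always an even integer. We
shall use the bounded-differences inequality \cite{mcd}. If $Y$ is a function of
$M$ independent variables, each of which can change it by at most one, then
\begin{equation}
\PP(|Y-\E Y|\ge t)\le2e^{-2t^2/M},\qquad \|Y-\E Y\|_p\le C\sqrt{pM}.
\label{mcd}
\end{equation}

The first lemma shows that, under a small random modification of the diagonal,
only the change of the law matters to leading order. Its proof combines the use
of interlacing in \cite{cgk} with a moment argument of the size-bias type
\cite{ghosh}.

\begin{lemma}\label{flux}
Let $(X_j,Y_j)$, $1\le j\le N$, be independent and identically distributed pairs
of real variables. Suppose that for every $t$
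\[
|\PP(X_1<t)-\PP(Y_1<t)|\le\kappa,\qquad
\PP(\mathbf 1\{X_1<t\}\ne\mathbf 1\{Y_1<t\})\le\sigma .
\]
Then $\Delta=n(X)-n(Y)$ satisfies
\begin{equation}
|\E\Delta|\le N\kappa,\qquad \|\Delta\|_p\le N\kappa+3\sqrt{pN\sigma}+2p .
\end{equation}
\end{lemma}

\begin{proof}
Replace the $Y_j$ by the $X_j$ one at a time. By (\ref{step}),
$\Delta=\sum_jd_j$ with $d_j=\mathbf 1\{X_j<t_j\}-\mathbf 1\{Y_j<t_j\}$, where
$t_j$ depends only on the other pairs. Given those pairs, the mean of $d_j$ is
at most $\kappa$ in modulus, and the mean of $|d_j|$ is at most $\sigma$. This
proves the first bound.

Let $\Delta_j$ be $\Delta$ recomputed with an independent copy of the $j$th
pair. It has the law of $\Delta$, and $|\Delta-\Delta_j|\le2$. With
$x=\|\Delta\|_p$, conditioning on the other pairs and on the copy gives
\begin{align*}
x^p&=\sum_j\E\,d_j\Delta_j^{p-1}+\sum_j\E\,d_j(\Delta^{p-1}-\Delta_j^{p-1})\\
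&\le N\kappa\,x^{p-1}+2pN\sigma\,(x+2)^{p-2}.
\end{align*}
If $x\ge2p$, then $(x+2)^{p-2}\le e\,x^{p-2}$, so that
$x^2\le N\kappa x+2epN\sigma$. The second bound follows.
\end{proof}

Applied to (\ref{shift}), with $\kappa=\sigma=\|\rho\|_\infty\varepsilon$, the
lemma gives Wegner's estimate. Thus there is a mean level density $\nu_N$ with
\begin{equation}
\E\,\cN(I)=N\int_I\nu_N(E)\,dE,\qquad 0\le\nu_N\le\|\rho\|_\infty ,
\end{equation}
and the end points of $I$ are immaterial. The lemma also bounds every moment of
$\cN(I)$ in terms of $N|I|\,\|\rho\|_\infty$ alone.

We next introduce the complex deformation. Let $\Phi\ne0$ be a rational function
with all its poles in the open lower half-plane, and with
$\Phi(v)=O(|v|^{-\ell})$ at infinity for some $\ell\ge2$. Since
$\int\Phi'\,dv=0$, the functions
\begin{equation}
k_w(v)=\frac{|\Phi'(v)|+\re\left(w\Phi'(v)\right)}{A},\qquad
A=\int|\Phi'|\,dv,\qquad |w|\le1,
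\end{equation}
are probability densities on the real line.

\begin{lemma}\label{harmonic}
Fix some of the coordinates of $v$, and let the others be independent with
density $k_w$. Then the mean of $n(v)$ is a harmonic polynomial in $w$.
\end{lemma}

\begin{proof}
For $\eta>0$ put
$f_\eta(v)=\Tr\log\left(H_0-E+\diag(v)+\sqrt\eta+i\eta\right)$, with the
principal logarithm. When all $\im v_j\ge0$, the spectrum of this matrix lies in
$\{\im\lambda\ge\eta\}$. So $f_\eta$ is holomorphic there and is
$O(\log(2+|v|))$. Cauchy's theorem gives
$\int f_\eta(v)\Phi'(v_j)\,dv_j=0$.

Write $Ak_w=|\Phi'|+\frac12w\Phi'+\frac12\bar w\overline{\Phi'}$ and expand the
product of the densities. Every term containing a factor $w\Phi'(v_j)$
integrates to zero. The mean of $f_\eta$ is therefore a polynomial in $\bar w$
of degree at most $N$, and its imaginary part is harmonic. For real $v$, the
function $\pi^{-1}\im f_\eta(v)$ lies in $[0,N]$ and tends to $n(v)$ as
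$\eta\to0$. Dominated convergence finishes the proof.
\end{proof}

We use harmonicity in the following form. At a point of the unit disc of modulus
$s\le\frac12$, the Poisson kernel differs from 1 by at most $4s$. Hence a random
(or non-random) harmonic polynomial $h$ satisfies
\begin{equation}
\|h(\varepsilon)-h(0)\|_p\le\frac{4\varepsilon}{t}\sup_{|z|=t}\|h(z)\|_p,
\qquad 0<\varepsilon\le t/2 .  \label{grad}
\end{equation}
We can now obtain the main result.

\begin{theorem}\label{local}
Let $\rho$ be admissible and let $\delta>0$. There are $c,C>0$, depending only
on $\rho$ and $\delta$, such that for every $N$, every Hermitian $H_0$ and every
bounded interval $I$,
\begin{equation}
\PP\left(|\cN(I)-\E\,\cN(I)|\ge\delta N|I|\right)\le2e^{-cN|I|}.  \label{law}
\end{equation}
Moreover, $\nu_N$ has a continuous version, and for all $E$ and $E'$
\begin{equation}
|\nu_N(E)-\nu_N(E')|\le\delta+C|E-E'| .  \label{cont}
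\end{equation}
\end{theorem}

\begin{proof}
It is enough to treat small $\delta$, and to prove both bounds with $\delta$
replaced by a numerical multiple of $\delta$. Constants $C$ depend only on
$\rho$ and $\delta$. We approximate the count by a harmonic function on each
dyadic scale and sum the differences, as in Campanato's method for elliptic
equations \cite{campanato}.

\emph{Step 1: the direction.} Fix an integer $\ell\ge\max(2,2b)$. We choose
$\Phi$ as above with
\begin{equation}
\sup_{v\in\mathbb R}|\rho(v)-\re\Phi(v)|\le\delta .  \label{approx}
\end{equation}
To do so, regard $\rho$ as a continuous function of $u=(v-i)/(v+i)$ on the unit
circle, vanishing at $u=1$. Approximate it within $\delta/4$ by $\re Q(u)$, with
$Q$ a polynomial. Then $\Phi_0(v)=Q(u)-Q(1)$ vanishes at infinity and
$|\rho-\re\Phi_0|\le\delta/2$. Take $\Phi=\Phi_0\,(1-iv/M)^{-\ell}$, which tends
to $\Phi_0$ uniformly on the line as $M\to\infty$.

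The density $\rho$ need not dominate any multiple of $k_0$. We measure the
failure by
\[
\tau(r)=\int\left(k_0-\rho/r\right)_+dv\le1,
\]
which is non-decreasing in $r$. By (\ref{lower}), for small $r$ the integrand
vanishes when $|v|^b\le\frac12\log(1/r)$. Since $k_0=O(|v|^{-\ell-1})$, we get
$\tau(2^{-i})=O(i^{-\ell/b})=O(i^{-2})$. From now on $r$ runs over powers of
$\frac12$. We fix such a power $R\le\frac12$ with
\begin{equation}
A\sum_{r\le R}\tau(r)\le\delta .  \label{dini}
\end{equation}

\emph{Step 2: a harmonic approximation on each scale.} For $r\le R$ put
\[
g_r=rk_0+\frac{1-r}{1-r+r\tau(r)}\,(\rho-rk_0)_+ .
\]
This is a probability density with $g_r\ge rk_0$ and
$\frac12\int|g_r-\rho|\le r\tau(r)$. We make the following construction
independently at each site $j$. Couple $V_j$ to a variable $X_j^r$ of density
$g_r$, so that they differ with probability at most $r\tau(r)$. Given $X_j^r=x$,
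declare the site \emph{open} with probability $rk_0(x)/g_r(x)$. A site is then
open with probability $r$. For complex $z$ with $|z|\le r/A$, let $X_j^{r,z}$ be
a fresh sample from $k_{Az/r}$ if the site is open, and let it be $X_j^r$
otherwise.

The density of $X_j^{r,z}$ is $g_r+\re(z\Phi')$. If $F$ denotes the distribution
function of $\rho$, it follows that for all $t$
\begin{equation}
\left|\PP(X_j^{r,z}<t)-F(t)-\re\left(z\Phi(t)\right)\right|\le r\tau(r),\qquad
\PP(X_j^{r,z}\ne V_j)\le2r .  \label{coupling}
\end{equation}
Let $m_r(z)$ be the average of $n(X^{r,z})$ over the fresh samples only. By
Lemma \ref{harmonic}, it is a random harmonic polynomial in $z$. The number of
open sites is binomial with mean $Nr$, so its $p$-norm is at most $C(Nr+p)$.
Applying (\ref{mcd}) to the fresh samples, we see that $n(X^{r,z})-m_r(z)$ has
mean zero and
\begin{equation}
\|n(X^{r,z})-m_r(z)\|_p\le C\left(\sqrt{pNr}+p\right).  \label{fresh}
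\end{equation}

For $r<R$ put $h_r=m_r-m_{2r}$. By (\ref{coupling}), Lemma \ref{flux} applies to
$X^{r,z}$ and $X^{2r,z}$ with $\kappa=3r\tau(2r)$ and $\sigma=6r$. Together with
(\ref{fresh}) this gives, for $|z|\le r/A$,
\begin{equation}
|\E h_r(z)|\le3Nr\tau(2r),\qquad
\|h_r(z)\|_p\le3Nr\tau(2r)+C\left(\sqrt{pNr}+p\right).  \label{hr}
\end{equation}

\emph{Step 3: summation over the scales.} Let $I=[E,E+\varepsilon)$ with
\[
\varepsilon\le\varepsilon_0=\min\left(1,\;R/(4A),\;\delta/\|\rho'\|_\infty\right),
\]
and let $r_0$ be the power of $\frac12$ in $[2A\varepsilon,4A\varepsilon)$. By
(\ref{shift}), $\cN(I)=m_R(\varepsilon)-m_R(0)+\mathcal R$, where
\[
\mathcal R=\left[n(V-\varepsilon)-m_{r_0}(\varepsilon)\right]
-\left[n(V)-m_{r_0}(0)\right]
+\sum_{r_0\le r<R}\left[h_r(\varepsilon)-h_r(0)\right].
\]
The distribution function of $V_j-\varepsilon$ is $F(t+\varepsilon)$. By
(\ref{approx}), it differs from $F(t)+\varepsilon\re\Phi(t)$ by at most
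$2\delta\varepsilon$. Also $r_0\tau(r_0)\le4\delta\varepsilon$ by (\ref{dini}).
So Lemma \ref{flux} applies to $V-\varepsilon$ and $X^{r_0,\varepsilon}$ with
$\kappa=6\delta\varepsilon$, and to $V$ and $X^{r_0,0}$ with
$\kappa=4\delta\varepsilon$. In both cases $\sigma\le C\varepsilon$. With
(\ref{fresh}), this controls the first two brackets.

For the sum we use (\ref{grad}) with $t=r/A$, and then (\ref{hr}) and
(\ref{dini}). Its $p$-norm is at most
\[
\sum_{r_0\le r<R}\frac{4A\varepsilon}{r}
\left[3Nr\tau(2r)+C\left(\sqrt{pNr}+p\right)\right]
\le12\delta N\varepsilon+C\left(\sqrt{pN\varepsilon}+p\right).
\]
Applying (\ref{grad}) to $\E h_r$ in the same way bounds the modulus of its mean
by $12\delta N\varepsilon$. Altogether,
\begin{equation}
|\E\mathcal R|\le22\delta N\varepsilon,\qquad
\|\mathcal R\|_p\le22\delta N\varepsilon+C\left(\sqrt{pN\varepsilon}+p\right).
\label{rest}
\end{equation}

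\emph{Step 4: the largest scale.} The variable $m_R(z)$ is a conditional
expectation of $n(X^{R,z})$, so (\ref{mcd}) gives
$\|m_R(z)-\E m_R(z)\|_p\le C\sqrt{pN}$. By (\ref{grad}), the fluctuation of
$m_R(\varepsilon)-m_R(0)$ about its mean has $p$-norm at most
$C\varepsilon\sqrt{pN}$. Therefore
\begin{equation}
\|\cN(I)-\E\,\cN(I)\|_p\le44\delta N\varepsilon
+C\left(\sqrt{pN\varepsilon}+p\right).
\end{equation}
Let $p$ be the largest even integer not exceeding $c_1N\varepsilon$, with $c_1$
so small that the right-hand side is at most $45\delta N\varepsilon$. By
Markov's inequality, a deviation of $45e\delta N\varepsilon$ has probability at
most $e^{-p}\le8e^{-c_1N\varepsilon}$. If $c_1N\varepsilon<2$, the last bound is
trivial. Since $\min(1,8x)\le2x^{1/3}$, this proves (\ref{law}) for
$|I|\le\varepsilon_0$. For $|I|>\varepsilon_0$, (\ref{law}) follows directly
from (\ref{shift}) and (\ref{mcd}).

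Finally, put $u_E(z)=\E\,n(X^{R,z})$, where we now display the energy. The
density of $X_j^{R,z}$ does not depend on $E$ and is bounded by $C$. Lemma
\ref{flux} therefore gives $|u_E(z)-u_{E'}(z)|\le CN|E-E'|$. We apply
(\ref{grad}) to the harmonic polynomial $u_E-u_{E'}$ and use the first bound in
(\ref{rest}). The result is
\[
\left|\frac1\varepsilon\int_E^{E+\varepsilon}\nu_N
-\frac1\varepsilon\int_{E'}^{E'+\varepsilon}\nu_N\right|\le44\delta+C|E-E'| .
\]
Let $\varepsilon\to0$ at Lebesgue points of $\nu_N$. As $\delta$ is arbitrary,
$\nu_N$ is uniformly continuous on this set of full measure, and its continuous
extension satisfies (\ref{cont}).
\end{proof}

The choice $H_0=0$ shows that the order $N|I|$ of the exponent in (\ref{law})
cannot be improved. The error is measured against $N|I|$, so it is a small
relative error wherever $\nu_N$ is bounded below. At such energies, every window
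that contains many levels on average has a non-random level density.

\section{Bounds on the spacing distribution}

A variable $X$ is smaller than $Y$ in \emph{convex order}, written
$X\preceq Y$, if $\E f(X)\le\E f(Y)$ for all convex $f$. The means are then
equal. We write $\Po(m)$ for a Poisson variable of mean $m$.

We begin with the case $q=2$, where the bound is exact at finite $N$. Let
$\xi_1,\dots,\xi_N$ be independent standard Cauchy variables, and let
$V_j=\gamma\xi_j$ with $\gamma>0$. Lloyd \cite{lloyd} found that the mean
density of $H$ equals that of the independent levels $e_j+\gamma\xi_j$, where
the $e_j$ are the eigenvalues of $H_0$. We shall compare the two counts beyond
their means.

Let $T$ be an $N\times N$ matrix for which $\im T=(T-T^*)/2i$ is positive
definite, and write $\re T=(T+T^*)/2$. Its \emph{phases}
$\theta_1,\dots,\theta_N\in(0,\pi)$ are the roots of
$\det\im(e^{-i\theta}T)=0$ (see \cite{phases}). Equivalently, the $\cot\theta_i$
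are the eigenvalues of $S=(\im T)^{-1/2}(\re T)(\im T)^{-1/2}$. The phases are
unchanged by congruence, $T\mapsto GTG^*$ with $G$ invertible. Diagonalizing $S$
shows that $T$ is congruent to $\diag(e^{i\theta_i})$. For a convex function $f$
we define
\begin{equation}
\Psi(T)=\psi(\theta_1,\dots,\theta_N)=\E f(B_1+\dots+B_N),
\end{equation}
where the $B_i$ are independent Bernoulli variables with means $\theta_i/\pi$.

\begin{lemma}\label{super}
For all vectors $x$ and $y$, the function $\zeta\mapsto\Psi(T+\zeta xy^*)$ is
smooth near $\zeta=0$, and its Laplacian at $0$ is non-positive.
\end{lemma}

\begin{proof}
The function $\psi$ is a symmetric polynomial. It is therefore a polynomial in
the traces of the powers of $\operatorname{arccot}S$, and $\Psi$ is smooth. By
continuity we may assume that the phases are distinct, and by congruence that
$T=\diag(e^{i\theta_i})$. The perturbed phases solve
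\[
\det\left[\diag\left(\sin(\theta_k-\theta)\right)+K(\theta)\right]=0,\qquad
K(\theta)=\im\left(e^{-i\theta}\zeta xy^*\right).
\]
For the root near $\theta_i$, the Schur complement formula gives
\[
\sin(\theta_i-\theta)+K_{ii}(\theta)
-\sum_{k\ne i}\frac{|K_{ik}(\theta_i)|^2}{\sin(\theta_k-\theta_i)}
=O(|\zeta|^3).
\]
With $\alpha_i=e^{-i\theta_i}x_i\bar y_i$, this yields
\begin{equation}
\theta_i(\zeta)=\theta_i+\im(\zeta\alpha_i)-\tfrac12\im(\zeta^2\alpha_i^2)
+\sum_{k\ne i}\frac{|K_{ik}(\theta_i)|^2}{\sin(\theta_i-\theta_k)}
+O(|\zeta|^3).
\end{equation}
On the circle $|\zeta|=s$, the second and third terms have average zero. The
average of $\im(\zeta\alpha_i)\im(\zeta\alpha_k)$ is
$\frac12s^2\re(\alpha_i\bar\alpha_k)$. The average of $|K_{ik}(\theta_i)|^2$ is
$s^2c_{ik}$, where
\begin{equation}
c_{ik}=\tfrac14\left(|x_iy_k|^2+|x_ky_i|^2\right)
\ge\tfrac12|\alpha_i\alpha_k| .  \label{amgm}
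\end{equation}

Denote the derivatives of $\psi$ by subscripts. Since $\psi$ is symmetric and
affine in each variable, $\psi_{ii}=0$ and
$\psi_i-\psi_k=-(\theta_i-\theta_k)\psi_{ik}$. For $i\ne k$, the quantity
$\pi^2\psi_{ik}$ is an average of second differences of $f$, so
$\psi_{ik}\ge0$. By Taylor's formula, the average of
$\Psi(T+\zeta xy^*)-\Psi(T)$ over the circle equals
\[
s^2\sum_{i<k}\psi_{ik}\left[\tfrac12\re(\alpha_i\bar\alpha_k)
-c_{ik}\,\frac{\theta_i-\theta_k}{\sin(\theta_i-\theta_k)}\right]+O(s^3).
\]
Each bracket is non-positive by (\ref{amgm}), because $t/\sin t\ge1$ for
$|t|<\pi$.
\end{proof}

\begin{theorem}\label{cauchy}
Let $V_j=\gamma\xi_j$ be independent Cauchy variables. For every Hermitian $H_0$
with eigenvalues $e_1,\dots,e_N$, and every bounded interval $I$,
\begin{equation}
\cN(I)\;\preceq\;\#\{j:\ e_j+\gamma\xi_j\in I\}\;\preceq\;
\Po\left(\E\,\cN(I)\right).  \label{exact}
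\end{equation}
\end{theorem}

\begin{proof}
Let $I=(E_1,E_2)$. For $z\in\mathbb C^N$ with all $\im z_j>0$, put
\[
T(z)=1-(E_2-E_1)\left(H_0+\diag(z)-E_1\right)^{-1},\qquad u(z)=\Psi(T(z)).
\]
Then $\im T(z)$ is positive definite and $u$ is bounded. A change of the single
variable $z_j$ adds to $T$ a term $\zeta xy^*$, with $x,y$ fixed and $\zeta$
holomorphic in $z_j$. By Lemma \ref{super}, $u$ is superharmonic in each
variable. A bounded superharmonic function on a half-plane is at least the
Poisson integral of its boundary values. We use this on $\{\im z_j\ge\eta\}$,
for each $j$ in turn, and obtain for $0<\eta<\gamma$
\begin{equation}
u(i\gamma,\dots,i\gamma)\ge\int u(v+i\eta)\prod_{j=1}^N
\frac{(\gamma-\eta)\,dv_j}{\pi\left(v_j^2+(\gamma-\eta)^2\right)} .
\label{sweep}
\end{equation}

For real $v$, the matrix $T(v+i\eta)$ is normal. Its eigenvalues are
$(\lambda+i\eta-E_2)/(\lambda+i\eta-E_1)$, where $\lambda$ runs over the
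eigenvalues of $H_0+\diag(v)$. Its phases are the arguments of these numbers,
namely $\pi\PP(\lambda+\eta\xi_1\in I)$. The left-hand side of (\ref{sweep}) is
thus the mean of $f$ evaluated at the middle member of (\ref{exact}). As
$\eta\to0$, the right-hand side tends to $\E f(\cN(I))$, because $E_1$ and $E_2$
are eigenvalues only for a null set of $v$. This proves the first inequality.

An integer variable of mean $m$ dominates, in convex order, the variable of mean
$m$ that takes only the values $\lfloor m\rfloor$ and $\lceil m\rceil$. This is
Jensen's inequality for the piecewise linear interpolation of $f$. In particular
a Bernoulli variable is dominated by the Poisson variable of the same mean.
Convex order is preserved under independent sums, which gives the second
inequality.
\end{proof}

We now pass to all admissible laws, and so to the range $1\le q<3$. The link is
that a Cauchy component of width $O(1/N)$ cannot be detected. A small Gaussian
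component is used in a similar way for Wigner matrices in \cite{eprsy}.

\begin{lemma}\label{tv}
Let $\rho$ be admissible and $h=O(1/N)$. As $N\to\infty$, the laws of the
vectors $(V_j+h)_{j\le N}$ and $(V_j+h\xi_j)_{j\le N}$, with $\xi$ independent of
$V$, are at total variation distance $o(1)$ from the law of $V$.
\end{lemma}

\begin{proof}
In both cases the new density $\rho_h$ satisfies $|\rho_h-\rho|\le|h|g$ for
$|h|\le1$, with $g$ integrable. For the shift, take
$g(v)=|\rho'(v)|+\int_{v-1}^{v+1}|\rho''|$. For the Cauchy component, take
\[
g(v)=\frac1\pi\int_0^\infty\frac{|\rho(v+y)+\rho(v-y)-2\rho(v)|}{y^2}\,dy .
\]
Here the integral of the numerator over $v$ is at most
$\min(4,y^2\int|\rho''|)$. Now
$(\sqrt{\rho_h}-\sqrt\rho)^2\le|h|\min(g,|h|g^2/\rho)$. Since $\rho>0$,
dominated convergence shows that the squared Hellinger distance is $o(|h|)$. For
the product measures it is at most $N$ times as large, and so tends to zero.
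\end{proof}

Take any sequence of matrices $H_0$ and energies $E_N$, and let $\lambda_j$ be
the levels of $H$. The unfolded spectrum is the point process $\Pi_N$ with
points $N\nu_N(E_N)(\lambda_j-E_N)$. We write $\mathrm{PF}(L)$ for the number of
points of a uniformly shifted unit picket fence in an interval of length $L$.

\begin{theorem}\label{limit}
Let $\rho$ be admissible and suppose that $\inf_N\nu_N(E_N)>0$. Then the
sequence $\Pi_N$ is tight. Every limit point $\Pi$ is a stationary simple point
process of unit density, and for all $L>0$
\begin{equation}
\mathrm{PF}(L)\;\preceq\;\Pi([0,L])\;\preceq\;\Po(L).  \label{ends}
\end{equation}
In particular $\Sigma^2(L)=\operatorname{Var}\Pi([0,L])\le L$. The NNS $s$ of
$\Pi$, seen from a typical level, has mean one and satisfies
\begin{equation}
\E(s-L)_+\le e^{-L},\qquad \PP(s>L)\le e^{1-L},\qquad \E s^2\le2 .
\label{nns}
\end{equation}
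The equality $\E s^2=2$ holds only for the Poisson law $P(s)=e^{-s}$.
\end{theorem}

\begin{proof}
By Lemma \ref{flux}, the counts of $\Pi_N$ in a fixed interval have bounded
moments, which gives tightness. By (\ref{cont}), the density of $\Pi_N$ tends to
1 locally uniformly, so $\Pi$ has unit density. A fixed translation of $\Pi_N$
is a shift of all the $V_j$ by $O(1/N)$. Hence $\Pi$ is stationary by Lemma
\ref{tv}. The lower bound in (\ref{ends}) holds for any integer variable of mean
$L$, as noted in the proof of Theorem \ref{cauchy}.

For the upper bound it suffices, by scaling and monotone approximation, to take
$f$ convex and 1-Lipschitz. Let $I_N$ be the energy interval that unfolds to
$[0,L]$. Then $N|I_N|\le L'$ for some constant $L'$. Fix $K>0$, put
$\gamma=K/N$, and let $\cN'$ count the levels of $H+\gamma\diag(\xi)$. By Lemma
\ref{flux}, both $\cN(I_N)$ and $\cN'(I_N)$ have bounded second moments. Lemma
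\ref{tv} then gives
\[
\E f(\cN(I_N))-\E f(\cN'(I_N))\to0,\qquad \E\,\cN'(I_N)\to L .
\]
We condition on $V$ and apply Theorem \ref{cauchy} with $H$ in place of $H_0$.
Given $V$, we have $\cN'(I_N)\preceq\Po(M)$, where
\[
M=\int_{I_N}\sum_j\frac{\gamma\,dx}{\pi\left((x-\lambda_j)^2+\gamma^2\right)}
=\int_{I_N}dx\int_0^\infty\frac{\cN([x-\gamma t,x+\gamma t])}{2\gamma t}\,w(t)\,dt .
\]
Here $w(t)=4t^2/\left(\pi(1+t^2)^2\right)$ is a probability density.

By (\ref{law}) and Lemma \ref{flux}, there is a bounded decreasing function
$\omega$, which depends only on $\rho$ and tends to zero at infinity, such that
$\E|\cN(J)-\E\,\cN(J)|\le N|J|\,\omega(N|J|)$ for all intervals $J$. Thus
\[
\E|M-\E M|\le L'\int_0^\infty\omega(2Kt)\,w(t)\,dt .
\]
The function $m\mapsto\E f(\Po(m))$ is 1-Lipschitz, and $\E M\to L$. So
$\E f(\Pi([0,L]))$ exceeds $\E f(\Po(L))$ by at most the last right-hand side.
This tends to zero as $K\to\infty$, which proves (\ref{ends}).

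The choice $f(x)=x(x-1)$ gives $\Sigma^2(L)\le L$. For small $L$ it also shows
that $\Pi$ has no multiple points. The choice $f(x)=(1-x)_+$ gives
$\PP(\Pi([0,L])=0)\le e^{-L}$, so $\Pi$ is almost surely non-empty. For such a
stationary simple process of unit density, the Palm--Khinchin formula
\cite{daley} states that $\E s=1$ and $\PP(\Pi([0,L])=0)=\E(s-L)_+$. This proves
the first bound in (\ref{nns}). The second follows from
$\mathbf 1\{s>L\}\le(s-L+1)_+$. The third, and its case of equality, follow from
$\E s^2=2\int_0^\infty\E(s-L)_+\,dL$.
\end{proof}

Both ends of (\ref{ends}) are attained for every admissible $\rho$. The choice
$H_0=0$ gives the Poisson process. For the other end, take
$(H_0)_{jk}=i\operatorname{sign}(k-j)$. Adding $t$ to all entries of $H-x$ gives
a determinant that is affine in $t$, and a triangular matrix at $t=\pm i$. Hence
$\det(H-x)=\re\prod_j(V_j-x+i)$. The levels are the solutions of
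\[
\Theta(x)=\sum_j\arg(V_j-x+i)\in\tfrac\pi2+\pi\mathbb Z .
\]
By the law of large numbers, $\Theta'(x)/N$ tends to $\E[1+(V_1-x)^2]^{-1}>0$,
locally uniformly in $x$. At each fixed energy the unfolded spectrum therefore
tends to the picket fence.

We turn to the case $q<1$. Here (\ref{lower}) fails, and we do not obtain the
local law. On the lattice we can still exclude long tails of the gaps. The proof
is a conditional form of Wegner's argument for the lower bound on the mean
density \cite{wegner,hislop}.

\begin{theorem}\label{lattice}
Let $H_0$ be the adjacency matrix of a cube of $N$ sites in $\mathbb Z^d$. Let
$\rho$ be any density with $\rho\ge\rho_*>0$ on an open interval $J$, and let
$E_0\in[-2d,2d]+J$. There are $c,h>0$ such that, for all large $N$ and all
intervals $I\subset[E_0-h/2,E_0+h/2]$,
\begin{equation}
\E\,e^{-\cN(I)}\le e^{-cN|I|} .
\end{equation}
In particular, $\PP(\cN(I)=0)\le e^{-cN|I|}$ and $\E\,\cN(I)\ge cN|I|$.
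\end{theorem}

\begin{proof}
Write $E_0=E_*+v_*$ with $|E_*|\le2d$ and $v_*\in J$. Choose $h$ with
$[v_*-5h,v_*+5h]\subset J$. The adjacency operator $\mathcal A$ of $\mathbb Z^d$
has spectrum $[-2d,2d]$. So there is a finitely supported unit vector $\varphi$
with $\|(\mathcal A-E_*)\varphi\|\le h$. Let $\Lambda$ be a cube containing its
support and all neighbors of the support. For large $N$ the sample contains
disjoint translates $\Lambda_1,\dots,\Lambda_m$ of $\Lambda$, with
$m\ge N/(2^d|\Lambda|)$. For $I=[E,E+\varepsilon)$ put
\[
Y_k=n\left(V-\varepsilon\mathbf 1_{\Lambda_1\cup\dots\cup\Lambda_k}\right)-n(V),
\qquad 0=Y_0\le Y_1\le\dots\le Y_m\le\cN(I).
\]

Fix $k$ and condition on the disorder outside $\Lambda_k$. On $\Lambda_k$ write
$V_j=v_*+y_j+t$, where $y_j=0$ at one chosen site, and consider $|y_j|\le h$.
Let
\[
D(t)=H-E-\varepsilon\diag\left(\mathbf 1_{\Lambda_1\cup\dots\cup\Lambda_{k-1}}\right).
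\]
The block of $D(t)$ outside $\Lambda_k$ is almost surely invertible. The Schur
complement on $\Lambda_k$ has the form $S+t$, where $S$ does not depend on $t$.
For the translate of $\varphi$ in $\Lambda_k$, the vector $D(0)\varphi$ is
supported in $\Lambda_k$ and has norm at most $3h$. Thus $S\varphi=D(0)\varphi$,
and $S$ has an eigenvalue $\mu\in[-3h,3h]$.

The numbers of negative eigenvalues of $D(t)$ and $S+t$ differ by a constant.
Hence $Y_k>Y_{k-1}$ whenever $-\mu\le t<-\mu+\varepsilon$. For these values all
the $V_j$ in $\Lambda_k$ lie within $5h$ of $v_*$. The conditional probability
of $Y_k>Y_{k-1}$ is therefore at least $c_1\varepsilon$, with
$c_1=\rho_*^{|\Lambda|}(2h)^{|\Lambda|-1}$.

By (\ref{step}), $Y_{k-1}$ varies by at most $2|\Lambda|$ as the disorder in
$\Lambda_k$ varies. Consequently
\[
\E\left(e^{-Y_{k-1}}-e^{-Y_k}\right)\ge
(1-e^{-1})\,c_1\varepsilon\,e^{-2|\Lambda|}\;\E\,e^{-Y_{k-1}} .
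\]
Iterating over $k=1,\dots,m$ proves the bound. The statement about the mean
follows from Jensen's inequality.
\end{proof}

For admissible disorder Theorem \ref{lattice} applies at every energy. It then
supplies the lower bound on the density that our other results need.

\begin{corollary}
Consider the Anderson model on $\mathbb Z^d$, $d\ge1$, with admissible disorder,
for instance Gaussian disorder of any fixed positive variance. Its density of
states $\nu$ is continuous and strictly positive on the whole line. For cubes of
$N$ sites, Theorem \ref{limit} applies at every fixed energy. If $J$ is a
bounded interval and $N\varepsilon_N/\log N\to\infty$, then in probability
\begin{equation}
\sup_{I\subset J,\ |I|\ge\varepsilon_N}
\left|\frac{\cN(I)}{N\int_I\nu}-1\right|\to0 .
\end{equation}
\end{corollary}

\begin{proof}
The measures $\nu_N\,dE$ converge weakly to the density of states measure
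\cite{aw}. The $\nu_N$ are bounded, and equicontinuous by (\ref{cont}). So they
converge locally uniformly to a continuous density $\nu$, which is positive by
Theorem \ref{lattice}. Cover $J$ by consecutive cells of length
$(\varepsilon_N\log N/N)^{1/2}$. This length is much smaller than
$\varepsilon_N$ and much larger than $\log N/N$. Apply (\ref{law}) to each of
the $O(N)$ cells, take a union bound, and approximate $I$ from inside and
outside by unions of cells.
\end{proof}

\section{Conclusion}

Independent diagonal disorder with a fixed Gaussian or power-tailed Tsallis law
makes the level density self-averaging on every scale above $1/N$, whatever the
Hamiltonian to which it is added. Wherever the mean density is bounded below,
the picket fence and the Poisson process are the two extremes of the limiting
level counts, and both are attained. The two destinations named in \cite{abul}
are thus the true ends of the bridge for the ensembles (\ref{model}). The
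power-tailed surmises proposed there for $q>1$ cannot be limiting NNS
distributions of these ensembles at such energies, even when the disorder itself
is non-extensive.

Two problems remain open. The local law and the sharp Poisson bound are not
proved here for compactly supported disorder. Our construction does not reach
that case, because a non-zero function $\Phi'$ cannot vanish outside the support.
We also do not determine where a given model lies between the two ends. That
requires information on the eigenvectors, which none of the arguments above
uses.

\end{document}
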